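\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{exa}{Example}
\def\mc{\mathcal}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\oD{\overline{\Delta}}
\def\uD{\underline{\Delta}}
\newcommand{\sg}[1]{\lceil #1\rfloor}

\begin{document}

\title{Local Finite-Time Stability Under Denial of Service: The Exact Attack Threshold, and a Zeno-Free Mechanism for Lipschitz Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a continuous nonlinear loop that has a finite-time ISS-Lyapunov function and whose actuator holds its last input during Denial-of-Service (DoS) attacks. Let $1/\theta$ and $1/\tau_D$ bound the average duration and frequency of the attack, and let $\oD$ bound the retransmission interval. Under a growth assumption on the ISS gain, Doostmohammadian and Meskin gave the sufficient condition $1/\theta+\oD/\tau_D<c\lambda/(c+2\mu)$, whose right side is $0.00886$ in their example. We prove that the same mechanism gives local finite-time stability whenever $1/\theta+\oD/\tau_D<1$, without the growth assumption, provided that no solution of the uncontrolled plant leaves the origin. Neither the proviso nor the constant $1$ can be relaxed. The neighborhood of attraction depends on the attack parameters. That mechanism is Zeno even when there is no attack. For plants that are Lipschitz in the state and have a known model, we modify it so that it keeps the threshold $1$ and reaches the origin exactly after finitely many transmissions. The lower bound on the inter-event times depends on the initial state, and an example shows that this dependence cannot be avoided in general.

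\textit{Keywords:} Denial-of-Service, Finite-time stability, Event-triggered control, Sample-and-hold, Zeno behavior
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{eedback} loops that are closed over a shared network can be opened by anyone who is able to block that network. During such a Denial-of-Service (DoS) attack, a simple actuator keeps applying an outdated input. The designer needs to know how long and how often this may happen before stability is lost.

\textit{Motivation:} The usual answer weighs the decay of a Lyapunov function between attacks against its growth during attacks. For a finite-time controller this balance is not the real obstacle near the origin. The time that the controller needs tends to zero with the state, so a single short attack-free interval can finish the task. Two questions remain. The first is whether the state stays small until that interval arrives. The second is whether the origin can be reached with finitely many packets.

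\textit{Literature review:} The duration and frequency model of DoS is due to De Persis and Tesi \cite{DT15}, who treated nonlinear plants by the balance argument in \cite{DT16}. Local stabilization through linearization is studied in \cite{KCI}. For linear plants, Feng and Tesi \cite{FT} reached the limit $1/\theta+\oD/\tau_D<1$ with a predictor that keeps updating the input during an attack, and observed that this limit cannot be improved.

The work closest to ours is that of Doostmohammadian and Meskin \cite{DM}. They assume $\dot V\le-cV^a+\gamma(\|e\|)$, where $e$ is the sampling error, together with a growth bound on $\gamma$ with constant $\mu$. Their trigger has a parameter $\lambda\in(0,1)$. Their main result \cite[Theorem 2]{DM} asserts finite-time stability if
\begin{equation}\label{eq_old}
\frac1\theta+\frac{\oD}{\tau_D}<\frac{c\lambda}{c+2\mu}.
\end{equation}
Later papers give sufficient conditions on duration and frequency for fixed-time control \cite{Cha} and for fixed-time cooperative regulation \cite{Cao}. For hybrid systems, Garg and Panagou \cite{GP} showed that uniform stability, together with a finite-time mode that is active for long enough, gives finite-time stability. Our argument is related to that principle, but here stability has to be proved and the attacker chooses the switching.

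Zeno behavior is a known difficulty of finite-time triggering \cite{YH,YC}, and the finite-time case is left aside in the general design of \cite{PM}. For linear plants, Polyakov, Efimov and Ping \cite{PEP} constructed sampled-time implementations that keep finite-time convergence. Grasse \cite{Gr} proved, for a class that includes locally bounded $C^1$ systems, that small-time local controllability persists under piecewise constant inputs. Fixed-point arguments for reachability under sampling appear in \cite{So,BT}.

\textit{Contribution:} We improve \cite[Theorem 2]{DM} as follows.
\begin{enumerate}
\item For local finite-time stability, which is the notion defined in \cite{DM}, the right side of \eqref{eq_old} is replaced by $1$ and the growth bound is removed (Theorem~\ref{thm_main}). The feedback, the trigger and the actuator are unchanged. We need one hypothesis that is absent from \cite{DM}: the uncontrolled plant has only the zero solution from the origin. Without it Lyapunov stability can fail even under \eqref{eq_old}. The constant $1$ is optimal.
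\item Removing the growth bound enlarges the class of plants. We show that the bound cannot hold, for any continuous feedback, when a Lipschitz plant has an unactuated direction, as a pendulum does (Proposition~\ref{prop_scope}).
\item If the plant is Lipschitz in the state, a model-based terminal sequence removes Zeno behavior and keeps the threshold $1$ (Lemma~\ref{lem_land} and Theorem~\ref{thm_main}). No homogeneity, differentiability or rank condition is imposed on the plant.
\item With shrinking retransmission intervals, one mechanism gives these local results for all $\theta>1$ and $\tau_D>0$ (Corollary~\ref{cor_all}).
\end{enumerate}
The threshold $1$ is a local result, and Example~\ref{ex_local} shows that it does not hold globally for the mechanism of \cite{DM}. For large initial states, Theorem~\ref{thm_large} gives sufficient conditions only. One of them improves the constant in \eqref{eq_old} when the growth bound does hold.

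\section{The Framework}
\subsection{Finite-time Input-to-State Stability}
The plant is $\dot x=f(x,u)$ with $x\in\R^n$ and $u\in\R^m$. The actuator applies $u=\psi(z)$, where $z\in\R^n$ is the last value delivered by the network, and $z=0$ before the first delivery. Both $f$ and $\psi$ are continuous. The loop is
\begin{equation}\label{eq_sys}
\dot x=g(x,z):=f(x,\psi(z)),\qquad x(0)=x_0 .
\end{equation}
Solutions need not be unique, and our statements concern all of them. We write $B_r$ for the closed Euclidean ball of radius $r$ about $0$, $s^+=\max\{s,0\}$, and $\sg{s}^p=\mathrm{sgn}(s)|s|^p$.

\begin{defn}
The loop is (locally) finite-time stable (FTS) for a class $\mc D$ of attacks if the following hold.
\begin{itemize}
\item For each $r>0$ there is a neighborhood of $0$ from which all solutions stay in $B_r$, for all attacks in $\mc D$.
\item There are a neighborhood of $0$ and a time $S<\infty$ such that all solutions from that neighborhood exist on $[0,\infty)$ and vanish on $[S,\infty)$, for all attacks in $\mc D$.
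\end{itemize}
\end{defn}

\begin{ass}\label{ass_V}
There are an open neighborhood $\mc V$ of $0$, a function $V\in C^1(\mc V)$, and $\alpha_1,\alpha_2,\alpha,\gamma\in\mc K_\infty$ with $\int_0^1dv/\alpha(v)<\infty$, such that for $x,z\in\mc V$,
\begin{align}
\alpha_1(\|x\|)&\le V(x)\le\alpha_2(\|x\|),\label{eq_sand}\\
\nabla V(x)\,g(x,z)&\le-\alpha(V(x))+\gamma(\|z-x\|).\label{eq_iss}
\end{align}
\end{ass}

The setting of \cite{DM} is $\alpha(v)=cv^a$ with $0<a<1$; see \cite{BB,HJF} for background. Every solution of $\dot x=g(x,x)$ from $0$ has $\dot V\le0$ and so is constant. Hence $g(0,0)=0$.

\begin{rem}\label{rem_local}
Assumption~\ref{ass_V} holds on a small ball as soon as some positive definite $C^1$ function satisfies $\nabla V(x)g(x,x)\le-cV^a(x)$ near $0$. Indeed, $\nabla V(x)g(x,z)$ is uniformly continuous on compact sets, and any $\gamma\in\mc K_\infty$ above its modulus of continuity will do.
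\end{rem}

Fix $\lambda\in(0,1)$ and put
\[
W(x)=\int_0^{V(x)}\frac{dv}{\lambda\alpha(v)},\qquad \Omega_w=\{x:W(x)\le w\},\qquad \bar w=\sup\{w:\Omega_w\text{ is compact}\},
\]
with $W=\infty$ outside $\mc V$. By \eqref{eq_sand} we have $\bar w>0$, and the sets $\Omega_w$ with $0<w<\bar w$ form a base of compact neighborhoods of $0$. Consider the inequality
\begin{equation}\label{eq_T}
\gamma(4\|z-x\|)\le(1-\lambda)\alpha(V(x)).
\end{equation}
By \eqref{eq_iss}, for $x,z\in\mc V$,
\begin{equation}\label{eq_dec}
x\ne0\text{ and \eqref{eq_T}}\quad\Longrightarrow\quad\nabla W(x)\,g(x,z)\le-1 .
\end{equation}

\subsection{Conditions on the Plant}
We call $\dot x=g(x,0)$ the uncontrolled plant. Each result states which of the following conditions it uses.
\begin{itemize}
\item[(U)] The only forward solution of $\dot x=g(x,0)$ with $x(0)=0$ is $x\equiv0$.
\item[(L)] There are $L,r_0>0$ such that $\|g(x,z)-g(y,z)\|\le L\|x-y\|$ for $x,y,z\in B_{r_0}\subset\mc V$.
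\item[(P)] The origin is finite-time stable for $\dot x=g(x,0)$, with a bound on the settling time that tends to $0$ with the initial state.
\end{itemize}
Each of (L) and (P) implies (U). Condition (L) asks nothing of $\psi$ beyond continuity, so it covers every smooth plant with a non-Lipschitz finite-time controller. The example of \cite{DM}, $g(x,z)=-\sg{x}^{1/2}+x-2z$, satisfies (P).

\subsection{Control Objective}
As in \cite{DM}, the sender measures $x$ and learns whether each transmission was delivered. There are no delays or disturbances. The loop is \emph{at rest} when $x=z=0$. Nothing is sent from then on, and under (U) the state remains at $0$. Let $T\in[0,\infty]$ be the first time of rest.

\textbf{Problem 1:} In the absence of DoS, bring the loop to rest with finitely many transmissions.

\textbf{Problem 2:} Find the exact bound on DoS duration and frequency under which the loop is FTS, and attain it with finitely many transmissions.

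\section{Event-triggered Mechanism}
This section solves Problem 1 under (L) or (P). Assumption~\ref{ass_V} is in force throughout. We first record the growth bound of \cite{DM}. It is not used in Theorems~\ref{thm_nominal} and~\ref{thm_main}.

\begin{ass}\label{ass_mu}
We have $\alpha(v)=cv^a$ with $c>0$ and $0<a<1$, and there is $\mu>0$ such that $\gamma(4\|x\|)\le\mu\alpha_1^a(\|x\|)$ on $\mc V$.
\end{ass}

The trigger of \cite{DM} sends $z=x(t_k)$ and sets
\begin{equation}\label{eq_trig}
t_{k+1}=\inf\{t>t_k:\ \gamma(4\|x(t_k)-x(t)\|)>(1-\lambda)\alpha(V(x(t)))\}.
\end{equation}
The next lemma shows that this rule is Zeno from every nonzero state; compare \cite{YH,YC}.

\begin{lem}\label{lem_trig}
Let $w<\bar w$, and start \eqref{eq_trig} at time $s$ with $x(s)\in\Omega_w\setminus\{0\}$.
\begin{enumerate}
\item[(a)] If the updates up to $t_k$ are delivered, then $t_{k+1}<\infty$. On $[t_k,t_{k+1}]$, inequality \eqref{eq_T} holds with $z=x(t_k)$, and $0<W(x(t))\le W(x(s))-(t-s)$.
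\item[(b)] For each $\delta\in(0,w]$ there is $h_1(\delta,w)>0$ such that $t_{k+1}-t_k\ge h_1(\delta,w)$ whenever $W(x(t_k))\ge\delta$.
\item[(c)] If all updates are delivered, there are infinitely many events. They converge to a time $t_\infty\le s+W(x(s))$, and $x(t),z(t)\to0$ as $t\uparrow t_\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose $x(t_k)\in\Omega_w\setminus\{0\}$. Inequality \eqref{eq_T} is strict at $t_k$ and holds up to $t_{k+1}$. Since $z\neq0$, it excludes $x=0$. By \eqref{eq_dec}, $\dot W\le-1$. So the solution stays in the compact set $\Omega_w$ and $t_{k+1}$ is finite. Induction gives (a).

The set $K=\{\delta\le W\le w\}$ is compact, and \eqref{eq_T} is strict when $x=z\in K$. Hence there is $r>0$ such that \eqref{eq_T} holds whenever $z\in K$ and $\|x-z\|\le r$. If $M>0$ bounds $\|g\|$ on $\Omega_w\times\Omega_w$, then (b) holds with $h_1=r/M$.

By (a), the events never stop and all precede $s+W(x(s))$. Their gaps therefore tend to $0$, and (b) gives $W(x(t_k))\to0$. Since $W(x(t))$ decreases, (c) follows.
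\end{proof}

At $t_\infty$ we give $z$ its limit value $0$, so that the loop is at rest. Some convention of this kind is needed to define the solutions of \cite{DM} for all times. The next lemma replaces the infinite tail of events by a finite one.

\begin{lem}\label{lem_land}
Assume (L) or (P). There is $\eps_0\in(0,\bar w)$ such that each $\eps\in(0,\eps_0]$ admits a number $\delta\in(0,\eps]$ and an integer $q\ge1$ with the following property, where $h=\eps/q$. For every $x\in\Omega_\delta$ there are $z_0,\dots,z_{q-1}\in\Omega_\eps$ such that every solution of \eqref{eq_sys} from $x$, with $z=z_i$ on $[ih,(i+1)h)$, stays in $\Omega_\eps$ and equals $0$ at time $\eps$.
\end{lem}
\begin{proof}
Under (P), take $q=1$, $z_0=0$ and $\delta$ small.

Assume (L). The idea is to simulate the periodically sampled loop from a slightly wrong initial state $p$, and to choose $p$ so that the resulting inputs take the true state exactly to $0$.

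Choose $\eps_0\in(0,\bar w)$ so that $\Omega_{\eps_0}$ lies in the interior of $B_{r_0}$. Let $\pi$ be the projection onto $B_{r_0}$ and put $\tilde g(x,z)=g(\pi x,\pi z)$. This map is continuous, bounded by some $M$, and globally $L$-Lipschitz in $x$. Put $\delta=\eps/3$. By compactness there is $\rho>0$ with
\begin{equation}\label{eq_rho}
\Omega_\delta+B_\rho\subset\Omega_{2\delta},\qquad\Omega_{2\delta}+B_\rho\subset\Omega_\eps .
\end{equation}
Choose $\nu\in(0,\delta)$ so that $\|y\|\le\rho e^{-L\eps}$ on $\Omega_\nu$. Then choose $q$ so large that
\begin{equation}\label{eq_q}
\gamma(4Mh)\le(1-\lambda)\alpha(V(y))\quad\text{whenever }\nu\le W(y)\le\eps .
\end{equation}

For $p\in\Omega_{2\delta}$ define $y_p$ on $[0,\eps]$ by $y_p(0)=p$ and
\[
\dot y_p=\tilde g(y_p,z_i(p))\ \text{ on }[ih,(i+1)h),\qquad z_i(p)=y_p(ih).
\]
On the $i$th interval $\|z_i(p)-y_p(t)\|\le Mh$. As long as $y_p$ has remained in $\Omega_\eps$, \eqref{eq_q} and \eqref{eq_dec} give $\dot W\le-1$ whenever $W\ge\nu$. Hence $W(y_p(t))\le\max\{2\delta-t,\nu\}$ on $[0,\eps]$. In particular $y_p$ stays in $\Omega_{2\delta}$ and $\|y_p(\eps)\|\le\rho e^{-L\eps}$.

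Let $\hat y_p$ solve the same equation, with the same values $z_i(p)$, backward from $\hat y_p(\eps)=0$. Gronwall's inequality gives
\begin{equation}\label{eq_gron}
\|\hat y_p(t)-y_p(t)\|\le e^{L(\eps-t)}\|y_p(\eps)\|\le\rho,\qquad0\le t\le\eps .
\end{equation}
The flow of $\tilde g(\cdot,z)$ is jointly continuous in the initial state and in $z$, so $p\mapsto\hat y_p(0)$ is continuous.

Fix $x\in\Omega_\delta$. By \eqref{eq_rho} and \eqref{eq_gron}, the continuous map
\[
p\longmapsto x+p-\hat y_p(0)
\]
is defined on the ball $x+B_\rho$ and sends it into itself. By Brouwer's theorem it has a fixed point $p$, and then $\hat y_p(0)=x$. By \eqref{eq_rho} and \eqref{eq_gron} again, $\hat y_p$ stays in $\Omega_\eps$. There $\tilde g=g$ and solutions are unique. Thus $z_i=z_i(p)$ has the required property.
\end{proof}

The number $\eps_0$ may be decreased at will. Call $\eps$ \emph{admissible} if $\eps=0$, or if (L) or (P) holds and $0<\eps\le\eps_0$. The \emph{nominal rule} with parameter $\eps$ acts as follows at an event $t_k$ at which no terminal sequence is running.
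\begin{itemize}
\item If $\eps=0$ or $W(x(t_k))>\delta$, it sends $x(t_k)$ and uses \eqref{eq_trig}.
\item Otherwise it starts a \emph{terminal sequence}. It takes the values of Lemma~\ref{lem_land} for $x(t_k)$, and sends $z_0,\dots,z_{q-1},0$ one at a time, at the events $t_k,t_k+h,\dots,t_k+\eps$.
\end{itemize}
The actuator remains a plain hold. We write $W_\eps=\max\{W,\eps\}$.

\begin{theorem}\label{thm_nominal}
Let $\eps$ be admissible and $\eps\le w<\bar w$. Start the nominal rule with a delivered update at time $s$, with $x(s)\in\Omega_w$. By time $s+W(x(s))+\eps$, either the loop is at rest or an update has been lost. Up to the first of these moments, $x(t),z(t)\in\Omega_w$ and
\begin{equation}\label{eq_service}
W_\eps(x(t))\le W_\eps(x(s))-(t-s)+2\eps .
\end{equation}
If $\eps>0$, successive events in this period are at least $\min\{h,h_1(\delta,w)\}$ apart.
\end{theorem}
\begin{proof}
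For $\eps=0$ this is Lemma~\ref{lem_trig}, the case $x(s)=0$ being trivial. Let $\eps>0$. By Lemma~\ref{lem_trig}(a),(b), rule \eqref{eq_trig} is used finitely many times, up to a time $s'\le s+W(x(s))$. On $[s,s']$ the claims follow from that lemma and $W_\eps\le W+\eps$.

If no update has been lost, a terminal sequence starts at $s'$. It keeps $x$ and $z$ in $\Omega_\eps$, and it ends at rest by time $s'+\eps$ unless an update is lost. Meanwhile $W_\eps(x(t))=\eps$ and $W(x(s))-(t-s)\ge-\eps$, which gives \eqref{eq_service}.
\end{proof}

\section{Finite-Time Stability under Denial-of-Service}
We turn to Problem 2. An attack is a finite or infinite family of disjoint intervals $H_i=[\sigma_i,\sigma_i+\tau_i)$, during which transmissions are lost. Let $n(t)$ be the number of $\sigma_i$ in $[0,t)$, and let $\Xi(t)=[0,t)\cap\bigcup_iH_i$. Fix $\eta,\kappa\ge0$, $\tau_D>0$ and $\theta>1$. The class $\mc D$ consists of the attacks that satisfy the following two assumptions of \cite{DM}.

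\begin{ass}[Frequency]\label{ass_f}
$n(t)\le\eta+t/\tau_D$ for all $t\ge0$.
\end{ass}
\begin{ass}[Duration]\label{ass_d}
$|\Xi(t)|\le\kappa+t/\theta$ for all $t\ge0$.
\end{ass}

Fix $0<\uD\le\oD$. For admissible $\eps$, the mechanism $\mc M_\eps$ starts the nominal rule at $t_0=0$ and continues as follows.
\begin{itemize}
\item Case (I): $t_k$ lies in no $H_i$. The update is delivered, and the nominal rule determines $t_{k+1}$.
\item Case (II): $t_k$ lies in some $H_i$. Then $z$ is unchanged and any terminal sequence is abandoned. The nominal rule restarts at a time $t_{k+1}$ with $\uD\le t_{k+1}-t_k\le\oD$.
\end{itemize}
Thus $\mc M_0$ is the mechanism of \cite{DM}. Under (L) or (P), let $\mc M_*$ be the mechanism that selects $\eps$ once, at time $0$, as the largest of the numbers $2^{-j}\eps_0$, $j\ge0$, that does not exceed $W(x_0)$. If $x_0=0$ it selects $\eps=0$. Put
\[
d=\frac1\theta+\frac{\oD}{\tau_D},\qquad b=\kappa+\oD\eta .
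\]

The time before rest splits into two alternating kinds of phases. An \emph{outage} runs from the first of a string of lost updates to the next delivered one. A \emph{service phase} runs from the first of a string of delivered updates to the next lost one. Either kind also ends at rest. Theorem~\ref{thm_nominal} applies to each service phase. Let $\Lambda(t)$ be the part of $[0,t)$ covered by outages. The following count is standard \cite{DT16,FT}.

\begin{lem}\label{lem_count}
For an attack in $\mc D$ we have $|\Lambda(t)|\le b+dt$. At most $n(t)$ outages and $n(t)+1$ service phases begin before $t$.
\end{lem}
\begin{proof}
If $s\in\Lambda(t)$, the last event $t_k\le s$ lies in some $H_i$, and $s<t_k+\oD$. So $s\in[\sigma_i,\sigma_i+\tau_i+\oD)$ with $\sigma_i<t$. This gives $|\Lambda(t)|\le|\Xi(t)|+\oD n(t)\le b+dt$. Two outages are separated by a delivered update, so they begin in different intervals $H_i$. The bound on service phases follows by alternation.
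\end{proof}

In place of a growth rate during outages we use a finite-horizon gain. For $S>0$, let $\Gamma_S(w)$ be the supremum of $w$ and of all values $W(y(t))$, where $0\le t\le S$ and $y$ solves $\dot y=g(y,z)$ with constant $z\in\Omega_w$ and $y(0)\in\Omega_w$. The function $\Gamma_S$ is nondecreasing and may take the value $\infty$.

\begin{lem}\label{lem_gain}
Under Assumption~\ref{ass_V} and (U), $\Gamma_S(w)\to0$ as $w\to0$, for every $S>0$.
\end{lem}
\begin{proof}
Otherwise there are $r>0$, values $z_j\to0$, and solutions $y_j$ of $\dot y=g(y,z_j)$ with $y_j(0)\to0$ that first reach the sphere $\|y\|=r$ at times $s_j\le S$. Keep $y_j$ constant after $s_j$, so that
\[
y_j(t)=y_j(0)+\int_0^{\min\{t,s_j\}}g(y_j(\tau),z_j)\,d\tau,\qquad0\le t\le S .
\]
These functions are bounded and have a common Lipschitz constant. Along a subsequence, $s_j\to s$ and $y_j\to y$ uniformly. The limit solves $\dot y=g(y,0)$ on $[0,s]$, with $y(0)=0$ and $\|y(s)\|=r$. This contradicts (U).
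\end{proof}

We can now state the main result.

\begin{theorem}\label{thm_main}
Consider \eqref{eq_sys} under Assumption~\ref{ass_V}, with attacks in $\mc D$, and the condition
\begin{equation}\label{eq_main}
\frac1\theta+\frac{\oD}{\tau_D}<1 .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq_main} and (U) hold, the loop with $\mc M_0$ is FTS for $\mc D$. Moreover, $\limsup_{x_0\to0}T\le b/(1-d)$, uniformly over attacks and solutions.
\item[(ii)] If \eqref{eq_main} and either (L) or (P) hold, the same is true of $\mc M_*$, and there is a neighborhood $\mc N$ of $0$ with the following properties. For $x_0$ in any compact subset of $\mc N\setminus\{0\}$, the inter-event times of $\mc M_*$ have a positive lower bound and the number of events has a finite upper bound, both independent of the attack. For each sufficiently small fixed $\eps>0$, $\mc M_\eps$ brings the loop to rest from $\mc N$, with such bounds valid on all of $\mc N$.
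\item[(iii)] If (U) fails, $\kappa>0$ and $\eta\ge1$, then no mechanism makes the loop FTS for $\mc D$.
\item[(iv)] If \eqref{eq_main} fails, $\kappa\ge2\oD$, $\eta\ge2$, and the wait in Case (II) is $\oD$, then some attack in $\mc D$ destroys every update. The loop is then FTS only if the uncontrolled plant is.
\end{enumerate}
Furthermore, assume \eqref{eq_main} and (U), and let $\eps$ be admissible. Take $S>b/(1-d)$ and put
\[
N=\lfloor\eta+S/\tau_D\rfloor,\qquad w_0=W_\eps(x_0),\qquad w_{j+1}=\Gamma_S(w_j).
\]
If
\begin{equation}\label{eq_small}
w_N<\min\Big\{\bar w,\ \frac{(1-d)S-b}{2(N+1)}\Big\},
\end{equation}
then every solution with $\mc M_\eps$ satisfies
\begin{equation}\label{eq_est}
\sup_{t\ge0}W(x(t))\le w_N,\qquad T\le\frac{b+2(N+1)w_N}{1-d}<S .
\end{equation}
\end{theorem}
\begin{proof}
We begin with \eqref{eq_est}. Put $t^*=\min\{T,S\}$. We claim that on $[0,t^*)$ we have $x,z\in\Omega_{w_j}$ as long as at most $j$ outages have begun. Initially $x_0$ and $0$ lie in $\Omega_{w_0}$. A service phase that starts in $\Omega_{w_j}$ keeps $x$ and $z$ there by Theorem~\ref{thm_nominal}, because $\eps\le w_j<\bar w$ for $j\le N$. An outage that starts with $x,z\in\Omega_{w_j}$ keeps $z$ fixed, and its part before $t^*$ has length at most $S$. It therefore keeps $x$ in $\Omega_{w_{j+1}}$. By Lemma~\ref{lem_count}, at most $N$ outages begin before $t^*$. This proves the claim. It also shows that the solution stays in the compact set $\Omega_{w_N}$, and so exists up to $t^*$.

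There are at most $N+1$ service phases before $t^*$. By Theorem~\ref{thm_nominal}, each lasts at most $w_N+\eps\le2w_N$. Adding the lengths of all phases gives
\[
t^*\le b+dt^*+2(N+1)w_N .
\]
By \eqref{eq_small} this forces $t^*<S$, so $t^*=T$. By (U), $x=0$ after $T$. This proves \eqref{eq_est}.

(i) Here $\eps=0$ and $w_0=W(x_0)$. Applying Lemma~\ref{lem_gain} $N$ times shows that $w_N\to0$ as $w_0\to0$. Hence there is $w^*>0$ such that \eqref{eq_small} holds whenever $w_0\le w^*$. The first bound in \eqref{eq_est} gives stability and the second gives finite-time convergence. Both are independent of the attack, and the second tends to $b/(1-d)$ as $x_0\to0$.

(ii) For $\mc M_*$ we have $\eps\le W(x_0)$. So again $w_0=W(x_0)$, and the proof of (i) applies. Put $\mc N=\Omega_{w^*}$, and let $w<\bar w$ be the value of $w_N$ for $w_0=w^*$. If $x_0\in\mc N$ and $0<\eps\le\min\{\eps_0,w^*\}$, then \eqref{eq_est} holds with $w_N\le w$. By Theorem~\ref{thm_nominal} and Case (II), all inter-event times are at least
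\[
h_\eps=\min\{\uD,\,h,\,h_1(\delta,w)\}>0 .
\]
There are thus at most $1+S/h_\eps$ events. On a compact subset of $\mc N\setminus\{0\}$, $\mc M_*$ uses only finitely many values of $\eps$.

(iii) Take a nonzero solution $y$ of $\dot y=g(y,0)$ with $y(0)=0$. After a time shift, $y(t)\ne0$ for all small $t>0$. The single attack $[0,\kappa)$ belongs to $\mc D$. Under this attack $y$ is, for small $t$, a solution of the loop from $x_0=0$. This violates stability.

(iv) Call the slot $[j\oD,(j+1)\oD)$, $j\ge0$, \emph{full} if $\lfloor(j+1)/\theta\rfloor>\lfloor j/\theta\rfloor$. Jam each full slot entirely. In every other slot, jam only the initial part of length $2^{-j-1}\oD$. Merge adjacent jammed intervals. Every event $j\oD$ is then lost. Exactly $\lfloor J/\theta\rfloor$ of the first $J$ slots are full. A DoS interval begins at $0$ and after each slot that is not full. Hence, for $J\oD<t\le(J+1)\oD$,
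\begin{align*}
|\Xi(t)|&\le\frac{(J+1)\oD}{\theta}+\oD\le2\oD+\frac t\theta,\\
n(t)&=1+J-\lfloor J/\theta\rfloor\le2+\Big(1-\frac1\theta\Big)\frac t{\oD}\le2+\frac t{\tau_D},
\end{align*}
where the last step uses $d\ge1$. So the attack is in $\mc D$, and $z\equiv0$.
\end{proof}

\begin{rem}
The proof of \eqref{eq_est} uses Assumptions~\ref{ass_f} and~\ref{ass_d} only on $[0,S]$. After time $S$ the network may be blocked forever. Part (iv) is the obstruction noted in \cite{FT}, written out for every pair $(\theta,\tau_D)$.
\end{rem}

That obstruction relies on a fixed retransmission interval. Since the task ends in finite time, we can let the interval shrink and still send only finitely many packets.

\begin{cor}\label{cor_all}
In Case (II), wait $\oD/j$ after the $j$th lost update. Then parts (i) and (ii) of Theorem~\ref{thm_main}, apart from the value of the limiting bound on $T$, hold without \eqref{eq_main}, for all $\kappa,\eta\ge0$, $\theta>1$ and $\tau_D>0$. The mechanisms $\mc M_0$ and $\mc M_*$ do not depend on these four parameters.
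\end{cor}
\begin{proof}
Choose an integer $J$ with $d'=1/\theta+\oD/(J\tau_D)<1$. The first $J$ waits have total length at most $J\oD$, and the others are shorter than $\oD/J$. The proof of Lemma~\ref{lem_count} therefore gives $|\Lambda(t)|\le b'+d't$ with $b'=J\oD+\kappa+\oD\eta/J$. Since $\sum1/j=\infty$, the number of lost updates before any time $S$ is bounded in terms of $S/\oD$. So the waits that begin before $S$ have a positive lower bound. The proof of Theorem~\ref{thm_main} now applies with $b'$ and $d'$, and with this lower bound in place of $\uD$.
\end{proof}

For large initial states we have two sufficient conditions. The first refines the balance argument of \cite{DT16,DM}.

\begin{theorem}\label{thm_large}
Let Assumption~\ref{ass_V} and (U) hold. Use $\mc M_\eps$ with admissible $\eps$, and let the attack be in $\mc D$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass_mu}, put $\omega=(\mu-c)^+/(c\lambda)$ and
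\[
\xi=1-(1+\omega)d-\frac{2\eps}{\tau_D},\qquad R=W_\eps(x_0)+(1+\omega)b+2\eps(\eta+1).
\]
If $\xi>0$ and $R<\bar w$, then $W(x(t))\le(R-\xi t)^+$ for all $t\ge0$, and $T\le R/\xi$.
\item[(ii)] Suppose that $\mc V=\R^n$, that $\int_0^\infty dv/\alpha(v)<\infty$, and that no solution of \eqref{eq_sys} with constant $z$ escapes in finite time. Put $\ell=\bar w+\eps$. If $d+\ell/\tau_D<1$, then for every $x_0\in\R^n$,
\[
T\le\frac{b+\ell(\eta+1)}{1-d-\ell/\tau_D}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $\bar\mu=\max\{\mu,c\}$. Consider an outage that begins at $s$, and a time $t$ in it with $W_\eps(x(s))<W(x(t))<\infty$. At time $s$, either $z\in\Omega_\eps$, or the pair $(x(s),z)$ satisfies \eqref{eq_T}. In these two cases we use, respectively,
\[
\|z-x(t)\|\le\|z\|+\|x(t)\|,\qquad\|z-x(t)\|\le\|z-x(s)\|+\|x(s)\|+\|x(t)\| .
\]
Each summand $r$ satisfies $\gamma(4r)\le\bar\mu V^a(x(t))$. For $\|z-x(s)\|$ this follows from \eqref{eq_T}, and for the others from Assumption~\ref{ass_mu} and \eqref{eq_sand}. Each sum is at most three times its largest term, so $\gamma(\|z-x(t)\|)\le\bar\mu V^a(x(t))$. By \eqref{eq_iss}, $\dot W\le\omega$ at time $t$. Therefore $W_\eps(x(t))\le W_\eps(x(s))+\omega(t-s)$ throughout the outage.

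Combining this with \eqref{eq_service} and Lemma~\ref{lem_count} gives, before rest,
\[
W_\eps(x(t))\le W_\eps(x_0)+\omega|\Lambda(t)|-(t-|\Lambda(t)|)+2\eps(n(t)+1)\le R-\xi t .
\]
This estimate confines the solution to the compact set $\Omega_R\subset\mc V$, so it remains valid up to $T$. It forces $T\le R/\xi$.

(ii) Here $\bar w=\int_0^\infty dv/(\lambda\alpha(v))$ and $W<\bar w$ everywhere. Solutions exist through each outage by hypothesis. By Theorem~\ref{thm_nominal}, each service phase lasts at most $\ell$. So every finite $t\le T$ satisfies $t\le b+dt+\ell(\eta+1+t/\tau_D)$.
\end{proof}

For $\eps=0$, the condition $\xi>0$ reads
\[
\frac1\theta+\frac{\oD}{\tau_D}<\frac{c\lambda}{c\lambda+(\mu-c)^+}.
\]
Part (i) is then the estimate of \cite[Theorem 2]{DM} with $c+2\mu$ replaced by the strictly smaller number $c\lambda+(\mu-c)^+$. The requirement $R<\bar w$ keeps the state in $\mc V$, and it is automatic when $\mc V=\R^n$.

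\section{Examples}
The examples are analytic. They show the scope of Theorem~\ref{thm_main} and the need for its restrictions.

\subsection{Plants Excluded by the Growth Bound}
\begin{prop}\label{prop_scope}
Assume (L), and suppose that a unit vector $v$ satisfies $v^\top g(0,z)=0$ for all $z$ near $0$. Then Assumptions~\ref{ass_V} and~\ref{ass_mu} cannot both hold.
\end{prop}
\begin{proof}
Suppose they do. Since $V$ is $C^1$, $V(x)\le C_0\|x\|$ near $0$. Below, $r>0$ is small, and $\tau,C_1,C_2$ do not depend on $r$.

Let $y$ solve $\dot y=g(y,0)$ with $y(0)=rv$. Since $\|g(y,0)\|\le L\|y\|$, there is $\tau>0$ such that $\|y(t)-rv\|\le r/2$ on $[0,\tau]$. On this interval,
\[
\dot V\le-cV^a+\gamma(4r)\le-cV^a+\mu\alpha_1^a(r).
\]
If $cV^a>2\mu\alpha_1^a(r)$ held throughout, then $\dot V\le-cV^a/2$, and $V$ would vanish before $\tau$ for small $r$. This is impossible because $\|y\|\ge r/2$. Hence some point $y^*$ of the trajectory satisfies
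\[
v^\top y^*\ge r/2,\qquad\|y^*\|\le2r,\qquad V(y^*)\le C_1\alpha_1(r),
\]
where we may take $C_1\ge1$.

A solution of $\dot x=g(x,x)$ from $y^*$ has nonincreasing $V$ and reaches $0$ within time $V^{1-a}(y^*)/(c(1-a))\le C_2r^{1-a}$. Along it, $|v^\top\dot x|\le L\|x\|$. Since $v^\top x$ drops by at least $r/2$, we get $\max_t\|x(t)\|\ge r^a/(2LC_2)$. For small $r$ this exceeds $2C_1r$. Thus $\alpha_1(2C_1r)\le C_1\alpha_1(r)$, that is,
\[
\frac{\alpha_1(r)}{r}\ge2\,\frac{\alpha_1(2C_1r)}{2C_1r}.
\]
By iteration, $\alpha_1(r)/r$ is unbounded near $0$. This contradicts $\alpha_1(r)\le C_0r$.
\end{proof}

We use a standard homogeneous construction, in the style of \cite{CP}. Let $l\in\{1,3\}$ and $p=l+\frac12$, and consider
\begin{equation}\label{eq_chain}
\dot y_1=y_2^{\,l},\qquad\dot y_2=-k\sg{s}^{1/(2p)},\qquad s=y_1+\sg{y_2}^p .
\end{equation}
The function
\[
V=\frac{2p}{p+1}|y_1|^{(p+1)/p}+y_1y_2+\frac{|y_2|^{p+1}}{p+1}
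\]
is $C^1$, and it is positive definite by Young's inequality. Along \eqref{eq_chain},
\[
\dot V=\big(2\sg{y_1}^{1/p}+y_2\big)y_2^{\,l}-k|s|^{1+1/(2p)} .
\]
With weights $(p,1)$, $V$ and $\dot V$ are homogeneous of degrees $p+1$ and $p+\frac12$. On $s=0$ the first term of $\dot V$ equals $-y_2^{\,l+1}$. By compactness, $\dot V<0$ on $\{V=1\}$ for a large $k\ge1$, which we fix. Hence $\dot V\le-cV^a$ for some $c>0$, with $a=(p+\frac12)/(p+1)<1$.

\begin{exa}[Inverted pendulum]
Let $\dot x_1=x_2$, $\dot x_2=\sin x_1+u$, and
\[
\psi(z)=-\sin z_1-k\sg{z_1+\sg{z_2}^{3/2}}^{1/3}.
\]
The unsampled loop is \eqref{eq_chain} with $l=1$, so Assumption~\ref{ass_V} holds by Remark~\ref{rem_local}. Condition (L) also holds. By Proposition~\ref{prop_scope} with $v=(1,0)$, the theorem of \cite{DM} applies to no continuous feedback for this plant. Theorem~\ref{thm_main}(ii) gives local finite-time stability with finitely many transmissions whenever $d<1$. With $\oD=0.1$, for instance, it covers attacks with $1/\theta=0.8$ and $\tau_D=1$.
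\end{exa}

\subsection{Limits of the Main Theorem}
For $x,z\in\R$ and an absolute constant $C$,
\begin{equation}\label{eq_scalar}
-x\sg{z}^{1/2}\le-2^{-1/2}|x|^{3/2}+C|z-x|^{3/2}.
\end{equation}
Indeed, if $|z-x|\le|x|/2$, the first term on the right suffices. Otherwise $|x|$ and $|z|$ are at most $3|z-x|$.

\begin{exa}[Condition (U) is needed even under \eqref{eq_old}]
Let $g(x,z)=\sg{x}^{1/2}-2\sg{z}^{1/2}$ and $V=x^2$. By \eqref{eq_scalar}, Assumptions~\ref{ass_V} and~\ref{ass_mu} hold on $\R$, with $a=3/4$, $c=2\sqrt2-2$ and $\gamma(r)=4Cr^{3/2}$. If $\kappa>0$ and $\eta\ge1$, the attack $[0,\kappa)$ is in $\mc D$ however small $d$ is. It gives $x(\kappa)=(\sqrt{x_0}+\kappa/2)^2>\kappa^2/4$ for every $x_0>0$. So the Lyapunov stability asserted in \cite[Theorem 2]{DM} requires an additional hypothesis.
\end{exa}

\begin{exa}[The threshold $1$ is local]\label{ex_local}
Let $g(x,z)=-\sg{z}^{1/2}$ and $V=x^2$, and use $\mc M_0$ with waits equal to $\oD$. Condition (L) holds, and by \eqref{eq_scalar} Assumptions~\ref{ass_V} and~\ref{ass_mu} hold on $\R$. The trigger has the form $|z-x|>\beta|x|$ for a constant $\beta>0$.

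Put $\phi=\beta/(2+2\beta)$ and $P=J\oD/(1-\phi)$ for an integer $J\ge1$. After a delivery at $x=\pm P^2/4$, the state moves toward $0$ at speed $P/2$, and the next event occurs $\phi P$ later. Jam the intervals $[(i+\phi)P,(i+1)P)$, $i\ge0$. From $x_0=P^2/4$, deliveries occur exactly at the times $iP$, and $x(iP)=(-1)^iP^2/4$. The attack satisfies Assumptions~\ref{ass_f} and~\ref{ass_d} with $\kappa=0$, $\eta=1$, $1/\theta=1-\phi$ and $\tau_D=P$. Thus $d=(1-\phi)(1+1/J)<1$ for large $J$, yet this solution does not converge.
\end{exa}

\begin{exa}[Under (U) alone, Zeno behavior may be unavoidable]
Let
\[
f(x,u)=-\mathrm{sgn}(x)\sqrt{(|x|-2|u-x|)^+},\qquad\psi(z)=z,\qquad V=x^2 .
\]
Treating the cases $|z-x|\le|x|/4$ and $|z-x|>|x|/4$ separately gives $\dot V\le-\sqrt2|x|^{3/2}+8\sqrt2|z-x|^{3/2}$. So Assumptions~\ref{ass_V} and~\ref{ass_mu} hold. Condition (U) holds because $f(\cdot,0)\equiv0$. For each fixed $u$, however, $f(\cdot,u)$ vanishes near $0$. No input with finitely many constant pieces takes a nonzero state to the origin.
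\end{exa}

In Theorem~\ref{thm_main}(ii), $\mc M_*$ is Lyapunov stable, but its bound on the inter-event times depends on $x_0$. The mechanism $\mc M_\eps$ has a uniform bound, but its estimate \eqref{eq_est} is small only when both $x_0$ and $\eps$ are small. In general no mechanism has both properties.

\begin{exa}[No uniform minimum inter-event time]
The plant
\begin{equation}\label{eq_nomiet}
\dot x_1=u_1,\qquad\dot x_2=(x_1-u_2)^2-3|x_2|-4|u_1|^3
\end{equation}
satisfies (L) with any continuous feedback. Put $y_1=x_2+x_1^3$, $y_2=x_1$ and $s=y_1+\sg{y_2}^{7/2}$, and define
\[
\psi_1=-k\sg{s}^{1/7},\qquad F=x_1^3-3x_1^2\psi_1,\qquad\psi_2=x_1+\sqrt{(F+3|x_2|+4|\psi_1|^3)^+}.
\]
For $|s|\le1$ we have $|x_1|^3\le|s-x_2|\le|x_2|+|\psi_1|^3$. By Young's inequality,
\[
|F|\le3|x_1|^3+|\psi_1|^3\le3|x_2|+4|\psi_1|^3 .
\]
So near $0$ the unsampled loop has $\dot x_2=F$, which is \eqref{eq_chain} with $l=3$. Assumption~\ref{ass_V} holds by Remark~\ref{rem_local}, and Theorem~\ref{thm_main}(ii) applies.

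Now take any input whose constant pieces have length at least $\Delta$, where $0<\Delta\le\frac12$. Subdivide them into pieces of length $\tau\in[\Delta,2\Delta]$. Let $x_2(0)>0$, and suppose that $|x_1(t)|\le r:=e^{-6}\Delta^3/96$ for all $t$. On each piece $x_1$ is affine in time, so
\[
|u_1|\le\frac{2r}{\Delta},\qquad\int(x_1-u_2)^2\,dt\ge\frac{u_1^2\tau^3}{12}.
\]
Write $-3|x_2|=\beta(t)x_2$ with $|\beta(t)|\le3$. On a piece $[t,t+\tau]$ with $x_2(t)>0$, variation of constants gives
\[
x_2(t+\tau)\ge e^{-3}x_2(t)+\tau u_1^2\Big(\frac{e^{-3}\Delta^2}{12}-4e^3|u_1|\Big)\ge e^{-3}x_2(t)>0 .
\]
Thus $x_2$ is positive at the end of every piece, and the state never settles at $0$. Every solution with $x_2(0)>0$ that does settle must therefore leave $B_r$. Hence no hold controller with a uniform minimum inter-event time makes \eqref{eq_nomiet} FTS, even without attacks.
\end{exa}

\section{Concluding Remarks}
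Under Assumption~\ref{ass_V} and (U), the local DoS threshold of a finite-time loop with a hold actuator does not depend on the Lyapunov constants. It is the limit $1/\theta+\oD/\tau_D<1$, beyond which the attacker can destroy every packet. The plant and the controller affect only the size of the neighborhood, through \eqref{eq_small}. Under (L) or (P), the same limit is attained with finitely many transmissions.

The neighborhood given by \eqref{eq_small} may be very small when $d$ is close to $1$ or when $\kappa$ and $\eta$ are large, and we have not determined its optimal size. Under (L), the terminal sequence needs an exact model and the solution of the $n$ equations $\hat y_p(0)=x$, for which we have proved only solvability. The efficient computation of this sequence, and the effect of disturbances and delays, are left open.

\end{document}
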